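# When Can a Cost Scaling Phase Be Completed? Cycle Shape and Cycle Quality in Bush Algorithms for the Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-optimal bush algorithm (ε-BA) of Zheng and Peeta adapts min-mean cycle canceling to traffic assignment. It shifts flow on paired alternative segments (PAS), which are the cycles with one sink. This paper asks whether the termination theorem of Goldberg and Tarjan survives that restriction, and shows that it does not. On a 29-node network with one origin and BPR costs, ε-BA runs the Euclidean algorithm on two demands. If their ratio is irrational then, in exact arithmetic, a scaling phase never ends and the flows converge to a non-equilibrium. With integer demands, the phase can take exponentially many operations in the input size. We then determine, up to a constant factor, what termination requires. Suppose each operation of a phase with threshold λ equalizes or saturates a cycle with at most k sinks and mean cost below −λ/α, in a network with n nodes and m arcs. If kα is below a constant fraction of n, there are instances on which no choice of cycles completes the phase. If k ≤ n/2 and kα ≥ 20n, an explicit rule completes it for any number of origins and any nondecreasing Lipschitz costs. For constant costs the rule halves ε within 4mn operations per origin, matching the order of the Goldberg–Tarjan bound even when only PAS are used.

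**Key words:** traffic assignment, cost scaling, min-mean cycle, paired alternative segments, finite termination

## 1. Introduction

Bush algorithms for the user equilibrium traffic assignment problem (TAP) confine the flow of each origin to an acyclic subnetwork (Bar-Gera, 2002; Dial, 2006; Nie, 2010). Their usual elementary step moves flow between two directed paths with common ends, called paired alternative segments (PAS) by Bar-Gera (2010). Zheng and Peeta (2014) proposed selecting the PAS by their mean cost. Their algorithm, ε-BA, works in scaling phases, each of which removes PAS of mean cost below a threshold −λ. They prove that the flow at the end of a phase is nearly optimal on its bush, and they report large savings in flow operations. They conclude that the quality of the chosen cycles is a key to faster algorithms.

The motivation is a theorem of Goldberg and Tarjan (1989). With constant costs, O(mn) cancellations of min-mean cycles halve the optimality error ε, whatever the sizes of the flows. Karzanov and McCormick (1997) extended the method to separable convex costs, using a special step length. Both results allow cycles that change direction any number of times, whereas a PAS changes direction only twice. This raises a question that appears not to have been studied: which combinations of cycle shape and cycle quality allow a scaling phase to be completed?

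Infinite runs of flow algorithms are classical (Ford and Fulkerson, 1962; Zwick, 1995). Backman and Huynh (2018) obtained one by simulating the Euclidean algorithm, and we borrow that idea. In these examples an adversary chooses the augmenting paths. The greedy rule analyzed by Queyranne (1980) can also run forever, but it converges to an optimum. In the TAP, Bar-Gera (2010) guards against very small shifts by requiring a PAS to be effective in flow as well as in cost. None of these works gives a failure of mean-cost selection, or says how much quality must be given up to avoid one.

We measure the shape of a cycle by its number of sinks, and prove the following.

(i) In exact arithmetic, ε-BA can fail to converge from the all-or-nothing loading, with one origin and BPR costs (Theorem 1).

(ii) For every k and α there is a bush with O(kα) nodes on which *every* selection rule fails, if it equalizes or saturates cycles with at most k sinks and mean cost below −λ/α (Theorem 2). In particular, always canceling the best PAS can converge to a non-equilibrium.

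(iii) This bound is tight up to a constant factor. With α = O(n/k), the O(mn) bound is recovered for constant costs (Theorem 3), and every phase can be completed for nondecreasing Lipschitz costs and any number of origins (Theorem 4).

Section 2 fixes the notation and recalls ε-BA. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 discusses the scope of the results.

## 2. Preliminaries

### 2.1 Notation

The network has n nodes and m arcs. The cost $c_e$ of arc $e$ is a nonnegative, nondecreasing, continuous function of its total flow. Equilibria minimize $Z=\sum_e\int_0^{x_e}c_e(u)\,du$. The relative gap is the fraction of total travel time that would be saved if all trips used the shortest routes at the current costs.

Each origin $r$ has a bush, an acyclic subnetwork in which every node is reachable from $r$. When one origin is under discussion, an arc is *active* if it carries positive flow from that origin, and *empty* otherwise. At each node other than $r$, the inflow is at least the outflow.

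A cycle $W$ is a simple cycle of the underlying undirected graph, with an orientation. It has $|W|$ arcs, each forward or backward. Its cost $c(W)$ is the cost of its forward arcs minus that of its backward arcs, and its mean cost is $c(W)/|W|$. It is *residual* if its backward arcs are active. Its *bottleneck* is then the least flow on a backward arc.

**Definition 1. (k-cycle).** A *sink* of $W$ is a node entered by two arcs of $W$, and a *source* is a node left by two. A *k-cycle* is a residual cycle with at most $k$ sinks.

Sinks and sources are equal in number. A cycle in a bush has between $1$ and $|W|/2$ sinks, and a PAS is a cycle with one sink.

**Definition 2. (flow operation).** A flow operation on a residual cycle of negative cost sends $\sigma=\min\{\text{bottleneck},\sigma_0\}$ around it. In an *exact* operation, $\sigma_0$ is the least amount that raises the cycle cost to zero, or $\infty$ if there is none. In a *Newton* operation, $\sigma_0=-c(W)/\sum_{e\in W}c_e'$. The operation is *saturating* if $\sigma$ equals the bottleneck.

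**Definition 3. (ε-optimality).** The flow of an origin is ε-optimal in its bush if no residual cycle has mean cost below $-\varepsilon$. The least such $\varepsilon\ge0$ is denoted by $\varepsilon(\mathbf x)$.

For node labels $\boldsymbol\gamma$, write $c^\gamma_{ij}=c_{ij}+\gamma_i-\gamma_j$. By Goldberg and Tarjan (1989), a flow is ε-optimal if and only if some $\boldsymbol\gamma$ satisfies

$$c^\gamma_e\ge-\varepsilon\ \text{ on all bush arcs},\qquad c^\gamma_e\le\varepsilon\ \text{ on active arcs}.\tag{1}$$

The *residual arcs* are a forward copy of each bush arc, with reduced cost $c_e^\gamma$, and a reversed copy of each active arc, with reduced cost $-c_e^\gamma$.

### 2.2 The ε-optimal bush algorithm

A phase of ε-BA with threshold λ consists of passes over the bushes. A pass first computes two shortest path trees:

- $\mathcal T_1$, in the bush, for the costs $c+\lambda$, with labels $u$;
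- $\mathcal T_2$, on the active arcs, for the costs $-c+\lambda$, with labels $\pi$.

A node $j$ is *eligible* if $u_j+\pi_j<0$. The pass visits the eligible nodes in decreasing topological order of the bush. At each one it performs a flow operation on the PAS formed by the two tree paths. The shift is zero if an earlier operation has emptied the long segment.

The phase ends when no node is eligible. Unless the relative gap is small enough, the bushes are then rebuilt, λ is halved, and a new phase begins. Rebuilding adds, among others, every arc whose reduced cost is negative under both the shortest and the longest distance labels of the bush.

A λ-optimal flow has no eligible node, as follows by summing (1) along the two tree paths.

### 2.3 Nearly constant costs

Both counterexamples use the following costs. Fix positive *nominal costs* $\bar c_e$, an exponent $\beta\ge1$, and a *base flow* $\bar{\mathbf x}$ whose entries are integer multiples of $M>0$. Set

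$$c_e(x)=\frac{\bar c_e}{2}\Big(1+\big(x/\bar x_e\big)^\beta\Big)\ \text{ if }\bar x_e>0,\qquad c_e(x)=\bar c_e\Big(1+\big(x/M\big)^\beta\Big)\ \text{ otherwise}.\tag{2}$$

These are strictly increasing functions of BPR type, and $c_e(\bar x_e)=\bar c_e$.

**Lemma 1.** *Let $0<\eta\le1/(4n)$. There is a constant $K$, depending only on $\bar{\mathbf c}$, $\beta$ and $\eta$, with the following property. Suppose $\Gamma>0$, $M\ge K\Gamma$, and $|x_e-\bar x_e|\le2\Gamma$ for all $e$. Then every cost is within $\eta$ of its nominal value, and every arc with $\bar x_e>0$ carries more than $\Gamma$. Moreover, an exact or Newton operation on a residual cycle with nominal cost at most $-1$ and bottleneck at most $\Gamma$ is saturating.*

**Proof.** Take $K\ge6$. Within distance $3\Gamma$ of $\bar x_e$ we have $c_e'\le K'/M$, where $K'$ depends only on $\bar{\mathbf c}$ and $\beta$. If also $K\ge3K'/\eta$, then $c'_e\le\eta/(3\Gamma)$ and $|c_e-\bar c_e|\le\eta$ on this range. The cycle cost therefore stays at most $-3/4$ during any shift up to the bottleneck, and the Newton step is at least $9\Gamma$. Finally, $M-2\Gamma>\Gamma$. □

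In both examples, $\bar c_{ij}$ is a multiple of $h_j-h_i$ plus a *surcharge*, where $h$ numbers the nodes topologically from $h_r=0$. Only surcharges contribute to the nominal cost of a cycle. The networks are acyclic. They can be made strongly connected by adding arcs into $r$, which are never used.

## 3. A scaling phase of ε-BA that does not end

### 3.1 The network

Table 1 lists the 38 arcs. The 29 nodes are $r,U,Y,V_0,V,t_1,t_2,t_3,z_0,z_1,z_2$ and 18 interior nodes of three paths. The tree arcs form a spanning tree rooted at $r$.

**Table 1.** Arcs and surcharges.

| Type | Arcs | Surcharge |
|---|---|---|
| Tree | Three 7-arc paths from $r$ to $U$, $Y$, $V$ | 5, 5, 20 on the respective last arcs, 0 elsewhere |
| Tree | $(r,z_0)$; $(U,V_0)$; $(V,t_1)$ | 0; 10; 22 |
| Tree | $(U,t_2)$, $(Y,t_3)$, $(z_0,z_1)$, $(z_0,z_2)$ | 30 |
| Non-tree (registers) | $(r,U)$, $(r,Y)$, $(V_0,V)$ | 0 |
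| Non-tree | $(r,V_0)$, $(Y,t_1)$, $(V,t_2)$, $(U,t_3)$, $(U,z_1)$, $(V,z_2)$, $(t_2,t_1)$ | 0 |

Choose a topological numbering $h$ by $0,\dots,28$ in which $z_0$ follows $U$ and $V$. Let $\bar c_{ij}$ be $100(h_j-h_i)$ plus the surcharge. The demands at $z_1$ and $z_2$ are $a>0$ and $b>0$. Each of the other 26 non-root nodes has demand $M$. The base flow routes these 26 demands on the tree, and the costs are given by (2). The flows on the three registers are denoted by $x_U$, $x_Y$ and $x_V$, after their heads.

**Theorem 1.** *Fix $\beta\ge1$, and let $M/(a+b)$ exceed a sufficiently large constant. Start ε-BA from the free-flow shortest path tree and its all-or-nothing loading, with $\lambda=10$ and a stopping tolerance of at most $10^{-3}$. Use exact or Newton operations, in exact arithmetic.*

*(a) If $a/b$ is irrational, the second phase never ends, and the flows converge to a limit with relative gap above $10^{-3}$.*

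*(b) If $a=1$ and $b$ is an integer, the second phase performs at least $2b$ flow operations.*

For $\beta=1$ and an integer $M=O(b)$, the instance in (b) has $O(\log b)$ bits. Its slopes are within a constant factor of one another, so the long run is not caused by ill-conditioned costs.

### 3.2 Proof of Theorem 1

Apply Lemma 1 with $\eta=10^{-3}$ and $\Gamma=5(a+b)$. The initial loading will be within $\Gamma$ of the base flow, and we verify below that the total amount shifted is at most $\Gamma$. By induction, Lemma 1 applies throughout. Paths have at most 11 arcs, and the comparisons of loaded costs used below have margin at least 2. They can therefore be made with nominal costs.

*The first phase.* Let $\tau_j$ be the surcharge of the tree path to $j$. At $U,Y,V_0,V,t_1,t_2,t_3,z_1,z_2$ it equals $5,5,15,20,42,35,35,30,30$, and elsewhere it is zero. Every non-tree arc $(i,j)$ satisfies

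$$5\le\tau_j-\tau_i\le37.\tag{3}$$

At free flow, the reduced cost of such an arc under the tree labels is

- $50(h_j-h_i)-(\tau_j-\tau_i)/2>0$ if $j\notin\{z_1,z_2\}$;
- $50(h_{z_0}-h_i)+\tau_i/2-30>0$ otherwise.

Hence the tree is the initial bush. A tree has no eligible node, so the first phase ends at once.

Every node can be reached without surcharge. For large $M/\Gamma$, every feasible flow within $2\Gamma$ of the base flow thus has relative gap close to $\sum\tau_j/\sum(100h_j+\tau_j)$, where the sums run over the nodes with demand $M$. This ratio is at least $157/40757>0.003$, so the algorithm does not stop.

On a tree, the shortest and longest labels coincide. By (3), all ten non-tree arcs have negative reduced cost under the loaded costs, and are added. The second phase begins with $\lambda=5$.

*Eligible nodes.* We omit the terms $\pm100h_j$ from $u_j$ and $\pi_j$, since they cancel in the sum. An arc with surcharge $\rho$ then has weight $5+\rho$ for $\mathcal T_1$ and $5-\rho$ for $\mathcal T_2$.

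The tree $\mathcal T_1$ never changes. It contains all non-tree arcs except $(t_2,t_1)$, which therefore stays empty. Its labels are 5 at $U,Y,V_0,z_0$, are 10 at $V,t_1,t_3,z_1$, and are 15 at $t_2,z_2$.

The labels of $\mathcal T_2$ are as follows.

- $\pi_U=5$ if $x_U>0$, and $\pi_U=30$ otherwise. The same holds for $Y$.
- $\pi_{V_0}=0$, attained through $U$, if $x_U>0$. Otherwise $\pi_{V_0}\ge5$.
- $\pi_V=5$ if $x_U>0$ and $x_V>0$. Otherwise $\pi_V\ge10$.
- $\pi_{z_0}=5$.

None of these nodes is eligible, and neither is an interior node of the three paths. If both trees enter a node by the same arc, then $u+\pi$ increases by 10 along that arc. So each of the five remaining nodes can be eligible only when $\mathcal T_2$ enters it by its tree arc. Table 2 gives the resulting sums and conditions.

**Table 2.** Eligible nodes in the second phase.

| Node | $u+\pi$ through the tree arc | Eligible exactly when | Long segment | Short segment |
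|---|---|---|---|---|
| $t_1$ | $\pi_V-7$ | $x_U>0$ and $x_V>0$ | $r,U,V_0,V,t_1$ | $r,Y,t_1$ |
| $t_2$ | $\pi_U-10$ | $x_U>0$ | $r,U,t_2$ | $r,V_0,V,t_2$ |
| $t_3$ | $\pi_Y-15$ | $x_Y>0$ | $r,Y,t_3$ | $r,U,t_3$ |
| $z_1$ | $-10$ | $(z_0,z_1)$ is active | $r,z_0,z_1$ | $r,U,z_1$ |
| $z_2$ | $-5$ | $(z_0,z_2)$ is active | $r,z_0,z_2$ | $r,V_0,V,z_2$ |

In each row the two segments share only their ends. By Lemma 1, every operation is saturating, and its bottleneck is a register or one of $(z_0,z_1)$, $(z_0,z_2)$.

*The run.* The first pass empties $(z_0,z_1)$ and $(z_0,z_2)$ permanently, and gives $(x_U,x_V,x_Y)=(a,b,0)$.

Suppose a pass starts from $(p,q,0)$ with $p,q>0$, and let $\mu=\min\{p,q\}$. The eligible nodes are $t_1$ and $t_2$, and the bush arc $(t_2,t_1)$ forces $t_1$ to be visited first. In the next pass only $t_3$ is eligible. The two passes form a *round*:

$$(p,q,0)\xrightarrow{t_1}(p-\mu,\,q-\mu,\,\mu)\xrightarrow{t_2}(0,\,|p-q|,\,\mu)\xrightarrow{t_3}(\mu,\,|p-q|,\,0).$$

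This is one step of the subtractive Euclidean algorithm.

Each round lowers $p+q$ by $\mu$, so the values of $\mu$ sum to at most $a+b$. The shift at $t_2$ is at most $p$, which is $a$ in the first round and the preceding $\mu$ afterwards. Including the first pass, the total amount shifted is at most $5(a+b)=\Gamma$, as required.

If $a/b$ is irrational, then $p/q$ remains irrational and the rounds never end. The flows converge because the shifts are summable, and the limit is within $2\Gamma$ of the base flow. This proves (a). From $(1,b,0)$ there are $b$ rounds, which proves (b). □

## 4. Cycles of high quality are not sufficient

Theorem 1 uses the order of a pass. This section shows that no selection rule can avoid the difficulty, even with more general cycles and a relaxed threshold.

**Theorem 2.** *Let $k\ge1$ be an integer, let $\alpha,\beta\ge1$, and put $\lambda=1/(9k)$. There are a one-origin bush with $O(k\alpha)$ nodes and arcs, costs of the form (2), and a feasible flow with the following property. After any finite sequence of exact or Newton operations on k-cycles of mean cost below $-\lambda/\alpha$, some k-cycle still has mean cost below $-\lambda$. Every infinite sequence of such operations converges to a flow that is not an equilibrium.*

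### 4.1 The core network

The core $H$ has nine disjoint arcs $X_l,Y_l,Y'_l$ ($l=1,2,3$), called *registers*. Register $R$ runs from node $R^-$ to node $R^+$. For each $l$, with $i<j$ the other two indices, there are three *instructions*:

$$X_i+X_j\to Y_l,\qquad Y_l\to Y'_l,\qquad Y'_l\to X_l.$$

The registers are joined by *links* of three kinds.

- For each $i<j$, a *connector* is the arc $(X_i^+,X_j^-)$.
- For each instruction with first input $P$ and output $R$, a *fork* is a new node $s$ with arcs $(s,P^-)$ and $(s,R^-)$.
- For each instruction with last input $Q$ and output $R$, a *join* is a new node $t$ with arcs $(Q^+,t)$ and $(R^+,t)$.

The nine arcs $(Q^+,t)$ have surcharge 1. No other arc in this section has a surcharge.

The core is acyclic. Each instruction has its own PAS from $s$ to $t$, with at most eight arcs. One segment passes through the inputs and their connector, if any, and the other passes through the output. In the PAS of $X_1+X_3\to Y_2$, the connector can be replaced by the detour through $X_2$. We call the resulting PAS *exceptional*.

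**Lemma 2.** *Suppose a cycle of $H$ contains a join, and is neither the PAS of an instruction nor exceptional. Then it contains at least four links and has at least two sinks.*

**Proof.** Contract each register to a vertex and regard each link as an edge. A cycle of $H$ becomes a closed trail. The cycle is determined by its links, because the registers form a forest.

The contracted graph has no loops. Its cycles of length two are the parallel pairs $Y_lY_l'$ and $Y'_lX_l$. Its triangles are $X_iX_jY_l$ and $X_1X_2X_3$. The last has no join, and the others come from instructions. This proves the first claim.

Now suppose the cycle has only one sink. It then contains exactly one join and at most one fork. Call $Y_l$ and $Y'_l$ *relays*. Relays meet no connector, and each has even degree in the trail. Since every join meets a relay, the cycle has a fork that meets the same set of relays as its join. This set is $\{Y_l\}$, $\{Y_l,Y_l'\}$ or $\{Y_l'\}$, and it identifies the instruction.

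The cycle therefore consists of two directed paths from the fork to the join of one instruction. These paths are unique, apart from the exceptional detour. □

### 4.2 Proof of Theorem 2

*Construction.* Put $L=\lceil270\alpha\rceil$ and $\kappa=\lfloor(k-1)/3\rfloor$. A *cell* from node $v$ to node $v'$ consists of a directed path of $L$ arcs from $v$ to $v'$, called its *spine*, and a new node $w$ with arcs $(v,w)$ and $(v',w)$, called its *tooth*. Inserting cells into an arc means replacing it by a series of cells followed by one arc into its original head.

Insert $\kappa$ cells into each connector and into one arc of each fork. Insert cells into the arc $(R^+,t)$ of each join until the PAS of its instruction has $k-1$ cells in total. Each join receives at least $k-1-2\kappa\ge\kappa$ cells. Finally, add an origin $r$ with a separate path of $kL$ arcs to each of the 36 nodes of $H$.

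The resulting bush has $O(k\alpha)$ nodes and arcs. Let $\bar c_{ij}$ be $h_j-h_i$ plus the surcharge.

For each non-register arc, send $M$ units on a route from $r$ that ends with this arc and avoids the registers. The sum is the base flow, which is positive exactly on the non-register arcs. To obtain the initial flow, add $a$ units on a route ending with $X_1$ and $b$ units on a route ending with $X_2$. These two routes use no other register, and $a/b$ is irrational. The demands are the amounts delivered by all these routes.

Choose $M$ by Lemma 1, with $\Gamma=3(a+b)$ and $\eta=\min\{1/(4n),\,1/(90k\alpha)\}$. As before, we verify at the end that the total amount shifted is at most $\Gamma$.

*Permitted cycles.* Let $W$ be a k-cycle of mean cost below $-\lambda/\alpha$. Its nominal mean cost is below $-1/(10k\alpha)$, and its nominal cost is at least $-9$. Hence $W$ has a backward surcharged arc, and

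$$|W|<90k\alpha\le kL/3.\tag{4}$$

By (4), $W$ avoids $r$. It is not the cycle formed by a single cell, which has no surcharge. So it arises from a cycle $W'$ of $H$ containing a join, by crossing each cell along either its spine or its tooth. The sinks of $W$ are the sinks of $W'$ and one node in each tooth crossed.

Suppose $W'$ is neither the PAS of an instruction nor exceptional. By Lemma 2, it has at least $(k-1-2\kappa)+3\kappa=k-1+\kappa$ cells, and $W$ crosses at most $k-2$ teeth. Then $W$ crosses at least $\kappa+1\ge k/3$ spines, contrary to (4).

The exceptional case is possible only when $X_1$, $X_2$ and $X_3$ are all active. Thus, while only two registers are active, every permitted operation *executes an instruction*. By Lemma 1, it subtracts the smallest input flow from each input and adds that amount to the output.

Conversely, suppose the inputs of an instruction are active. Follow its PAS and cross every cell by its tooth. This gives a k-cycle with nominal cost $-1$ and at most $8+2(k-1)\le8k$ arcs. Its mean cost is at most $-1/(8k)+\eta<-\lambda$.

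*The run.* Suppose exactly $X_i$ and $X_j$ are active, with flows $p$ and $q$ in irrational ratio. The only executable instruction is $X_i+X_j\to Y_l$. It leaves $|p-q|$ on one of its inputs and puts $\mu=\min\{p,q\}$ on $Y_l$. Next, only $Y_l\to Y'_l$ is executable, and after that only $Y'_l\to X_l$.

Two of the registers $X_1,X_2,X_3$ now hold $|p-q|$ and $\mu$, again in irrational ratio. At every step exactly two registers are active and one instruction is executable. The three operations shift $3\mu$ in total and lower the register contents by $\mu$. Hence all operations together shift at most $3(a+b)=\Gamma$.

A k-cycle of mean cost below $-\lambda$ therefore always exists, and the flows converge. In the limit the surcharged arcs are still active. A route to a join node through its surcharged arc costs at least $1-2n\eta>0$ more than the direct path from $r$. The limit is not an equilibrium. □

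**Corollary 1.** *On the instance of Theorem 2, any rule that always operates on a k-cycle whose mean cost is within a factor α of the best k-cycle converges to a non-equilibrium. For $k=\alpha=1$, this covers min-mean PAS canceling.*

**Proof.** The best k-cycle always has mean cost below $-\lambda$, so every chosen cycle has mean cost below $-\lambda/\alpha$. □

With $a=1$ and an integer $b$, the same proof shows that every such rule needs at least $b$ operations to complete the phase.

## 5. Completing a phase with cycles of lower quality

Throughout this section, $\alpha_0=1+2n/k$. We first cut an arbitrary cycle into k-cycles. We then choose the cuts so that no arc can be emptied and refilled indefinitely.

### 5.1 Cutting a cycle

Let $T$ contain one active entering arc for each node that has one. By flow conservation and acyclicity, following $T$ backward from the tail of any active arc leads to $r$.

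**Lemma 3.** *For any residual cycle $W$ of negative cost, one can construct a k-cycle $W^*$ such that:*

*(a) $c(W^*)/|W^*|\le c(W)/(\alpha_0|W|)$;*

*(b) each arc of $W^*$ is in $T$, or is an arc of $W$ with the same orientation;*

*(c) each sink of $W^*$ is a sink of $W$, with the same two arcs and orientations.*

**Proof.** Suppose $W$ has more than $k$ sources. Each source is the tail of a backward arc, which is active. From each source, follow $T$ backward for $q=\lfloor n/k\rfloor$ steps, stopping early at $r$.

If these walks were node-disjoint, at least $k$ of them would avoid $r$ and have $q+1$ nodes each. This is impossible, since $k(q+1)>n$. Hence either some walk returns to $W$, or two walks meet outside $W$. Stopping at the first such contact gives a chord of $W$ with at most $2n/k$ arcs, all in $T$. The chord is either a directed path from a node of $W$ to a source, or two directed paths from an outside node to two sources.

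The chord cuts $W$ into two cycles, which we orient in agreement with $W$. Both are residual, since the chord is active. Their costs sum to $c(W)$, and their lengths sum to at most $|W|+4n/k$.

A chord arc enters either a source of $W$, or an interior chord node that no other chord arc enters. So it enters no sink of either piece. The sinks of the two pieces are thus disjoint sets of sinks of $W$, with unchanged arcs.

Repeat on every piece with more than $k$ sinks. Each piece has a sink, so there are fewer than $|W|/2$ cuts. The final pieces have total cost $c(W)$ and total length at most $\alpha_0|W|$. A piece of least mean cost satisfies (a), and (b) and (c) hold by induction. □

### 5.2 Constant costs

Consider one origin and constant costs, so that every operation is saturating. The procedure below combines Lemma 3 with the admissible arcs and current arcs of Goldberg and Tarjan (1989, 1990). The essential new choice is that of $T$ in Step 3.

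**Stage:**

**Step 0:** Let $\varepsilon_0=\varepsilon(\mathbf x)>0$, and let $\boldsymbol\gamma$ satisfy (1) for $\varepsilon_0$. Call a residual arc *admissible* if its reduced cost is below $-\varepsilon_0/2$. Let $\mathcal R$ list the admissible arcs in a fixed order.

**Step 1:** Delete from $\mathcal R$ the reversed copies of empty arcs. Then repeatedly delete any arc whose tail is entered by no arc of $\mathcal R$. If $\mathcal R$ is empty, stop.

**Step 2:** Call the first arc of $\mathcal R$ entering a node *current*. Follow current arcs backward until a node repeats, obtaining a residual cycle $W$.

**Step 3:** Choose $T$ so that it contains an arc whose forward copy is current only if no other active arc enters the same node. Obtain $W^*$ from Lemma 3, perform a flow operation on it, and go to Step 1.

**Theorem 3.** *With constant costs, a stage performs at most $2m$ flow operations. Each is on a k-cycle of mean cost below $-\varepsilon_0/(2\alpha_0)$. The flow remains $\varepsilon_0$-optimal throughout, and at the end $\varepsilon(\mathbf x)\le(1-\frac1{2n})\varepsilon_0$. Consequently, $4mn$ operations suffice to halve $\varepsilon(\mathbf x)$.*

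**Proof.** The cycle $W$ has mean cost below $-\varepsilon_0/2$, so Lemma 3(a) gives the bound for $W^*$.

By Lemma 3(b), an empty arc can become active only while its forward copy is current. Such an arc has $c_e^\gamma<0$. Hence (1) is preserved and no new admissible arc appears. Step 1 never deletes an arc that lies on a residual cycle of admissible arcs. So when the stage stops, every residual cycle has an arc of reduced cost at least $-\varepsilon_0/2$, and its other arcs have reduced cost at least $-\varepsilon_0$. Its mean cost is thus at least $-(1-\frac1{2n})\varepsilon_0$.

We claim that each operation empties an arc whose forward copy is not current. Among the arcs it empties, take $e=(i,j)$ with $j$ latest in topological order, and suppose that its forward copy is current. Then $c_e^\gamma<0$, so $e$ is not a backward arc of $W$. By Lemma 3(b), $e\in T$. By Step 3, $e$ was therefore the only active arc entering $j$.

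By Lemma 3(c), $j$ is not a sink of $W^*$. So the other arc $e'$ of $W^*$ at $j$ leaves $j$, and it is also backward. After the operation $j$ has no inflow, and hence $e'$ is emptied too. Its head comes after $j$, which contradicts the choice of $e$. The claim follows.

Charge each operation to an arc given by the claim. Since $\mathcal R$ only shrinks, a forward copy is current during at most one interval of iterations, and its arc can be refilled only during that interval. Each arc is thus charged at most twice, which gives the bound $2m$. Finally, $(1-\frac1{2n})^{2n}<\frac12$. □

### 5.3 Flow-dependent costs and several origins

Let $\mathcal P$ be the set of origins, each with a fixed bush. Suppose that, for flows up to the total demand, the costs lie in $[0,C]$ and have Lipschitz constant $S$. Let $\Delta$ be the initial value of $Z$ minus its minimum over these bushes.

**Theorem 4.** *Let $0<\lambda\le C$ and $\alpha=8+16n/k$. From any feasible flow on the bushes, a flow that is λ-optimal at every origin can be reached by at most*

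$$4|\mathcal P|\,mn\left\lceil\log_2\frac{2C}{\lambda}\right\rceil\left(1+\frac{\alpha^2S\Delta}{2\lambda^2}\right)\tag{5}$$

*exact flow operations, each on a k-cycle of mean cost below $-\lambda/\alpha$. If there is one origin, all slopes are at least $s>0$, and the initial flow is $2\lambda$-optimal, then the last factor is at most $1+m\alpha^2S/s$.*

**Proof.** Put $\theta=\lambda/\alpha=\lambda/(8\alpha_0)$. The algorithm works in *epochs*. At the start of an epoch it records the current costs $\hat{\mathbf c}$. For each origin in turn, it runs stages for the constant costs $\hat{\mathbf c}$ until that origin is $(\lambda/2)$-optimal for $\hat{\mathbf c}$. The cycles are selected with $\hat{\mathbf c}$, but the operations use the true costs.

The epoch is *interrupted* after any operation that brings its total shift to $\theta/S$ or more, and a new epoch then begins. If $S=0$, there are no interruptions.

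Before each operation, every true cost is within $\theta$ of $\hat{\mathbf c}$. By Theorem 3, the selected cycle has mean cost below $-2\theta$ under $\hat{\mathbf c}$, and hence below $-\theta$ under the true costs. A non-saturating operation raises this mean to zero. It must then shift more than $\theta/S$, and so it interrupts the epoch.

All operations of an epoch except possibly the last thus agree with those for constant costs. Since $\varepsilon(\mathbf x)\le C$, Theorem 3 bounds their number by $4|\mathcal P|mn\lceil\log_2(2C/\lambda)\rceil$.

An epoch that is not interrupted leaves every origin $(\lambda/2+\theta)$-optimal for the true costs, and the algorithm stops. Now consider an interrupted epoch. During its first $\theta/S$ units of shift, the derivative of $Z$ is the true cost of the cycle in use, which is at most $-2\theta$. Exact operations never increase $Z$. The epoch therefore lowers $Z$ by at least $2\theta^2/S$. There are at most $S\Delta/(2\theta^2)$ interrupted epochs, which proves (5).

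For the last assertion, let $\mathbf x^*$ be optimal on the bush and put $\mathbf z=\mathbf x^*-\mathbf x$. This is a circulation that is negative only on active arcs. Applying (1) with $\varepsilon=2\lambda$ gives

$$-\Delta\ \ge\ \sum_e\Big(c_e^\gamma z_e+\frac s2z_e^2\Big)\ \ge\ \sum_e\Big(-2\lambda|z_e|+\frac s2z_e^2\Big)\ \ge\ -\frac{2m\lambda^2}{s}.\qquad\square$$

For $k=1$, this procedure uses only PAS and ends with no eligible node, so it can replace the phase of ε-BA. On the instances of Theorem 1(b), $C=O(1)$, $S=O(1/M)$ and $\Delta=O(M)$. The bound (5) for $\lambda=5$ is then independent of $b$.

**Corollary 2.** *There is an absolute constant $c_0>0$ such that the following holds for $1\le k\le n/2$ and $\alpha\ge1$. Consider exact operations on k-cycles of mean cost below $-\lambda/\alpha$, with nondecreasing Lipschitz costs.*

*(a) If $k\alpha\le c_0n$, there are an n-node instance, a threshold λ and a feasible flow from which no finite sequence of these operations reaches λ-optimality.*

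*(b) If $k\alpha\ge20n$, then for every n-node instance, every $\lambda>0$ and every feasible flow on the bushes, some finite sequence reaches λ-optimality.*

**Proof.** For (a), add leaves to the bush of Theorem 2. For (b), apply Theorem 4, noting that $8+16n/k\le20n/k$. □

## 6. Concluding comments

The guarantee of min-mean cycle canceling depends on the shape of the cycles as well as on their mean cost. A scaling phase can always be completed once the product of the permitted number of sinks and the permitted loss in mean cost is a sufficiently large multiple of n. Below a constant fraction of n it can be impossible. In the worst case, an algorithm restricted to PAS must therefore accept cycles whose mean cost is worse than the best PAS by a factor of order n. An algorithm that insists on nearly best cycles must accept a number of sinks of order n.

The negative results concern the operations of Definition 2, and do not cover arbitrarily chosen smaller steps or Dial's Algorithm B. The infinite runs require exact arithmetic, and Theorem 1(b) is their counterpart for integer data. They do not contradict the good performance reported by Zheng and Peeta (2014), but they show that ε-BA needs a safeguard before its convergence can be guaranteed.

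The positive results concern a phase on fixed bushes, and count flow operations rather than running time. For one origin and unrestricted cycles, the bounds of Karzanov and McCormick (1997) avoid the slope ratio in Theorem 4. The procedure of Section 5 has not been tested numerically, and its cost on road networks remains to be measured.
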